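# Privacy Limits in Bipartite Networks at and below the Zipf Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The popularity-based model of Shariatnasab, Shirani and Anwar generates user–group networks from initial popularities that follow a power law with exponent $\alpha$, truncated at the number of users $m$. Active fingerprinting attacks on it have been analyzed for $\alpha>2$, which leaves out Zipf's law, $\alpha=2$. This work treats $1<\alpha<2$ and the window $\alpha=2+a/\log m$, for a uniformly chosen victim and a fixed mean number $\lambda$ of memberships per user. For noiseless responses, the limiting success probability of the best adaptive attack is found as a function of the query budget, apart from a discrete set of exponents below two. Two batches of queries attain it. With unlimited queries, the limit is not monotone in $\alpha$: it is at least $1-(1+\lambda)e^{-\lambda}$ for $\alpha>2$, it equals $1-e^{-\lambda}I_0(2\sqrt\lambda)$ at $\alpha=2$, and below two it is a staircase that tends to zero as $\alpha\uparrow2$. In the window, at any error probability strictly between the smallest achievable one and one, every attack that orders its queries in advance needs polynomially more queries than the optimum. The noiseless limits are also derived for an outdated scan, when the attacker knows the current group sizes.

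## I. Introduction

In an active fingerprinting attack, the attacker scans the member lists of a network's groups. It then asks an anonymous visitor's browser about one group after another until it can name the visitor. Wondracek et al. [2] demonstrated the attack. Shirani, Garg and Erkip [3], [4] analyzed it for independent, identically distributed edges, where the number of queries is to first order the victim's entropy divided by a mutual information. Growing networks were studied in [5].

The closest work is [1]. It draws the initial popularities from a power law with exponent $\alpha$ and proposes the augmented information threshold strategy (A-ITS), which queries groups in decreasing order of size. It gives sufficient conditions for success when $\alpha>2$, and no converse.

The condition $\alpha>2$ keeps the mean popularity bounded. It also excludes the standard description of web audiences, Zipf's law, in which the $j$th most popular site has an audience proportional to $1/j$ [6]. We ask: *how much privacy remains at and below the Zipf exponent, and is it still right to query the largest groups first?* The model describes a growing network, so we also allow the scan to be older than the attack.

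The answer comes from a count of information. Membership in a group that holds a fraction $p$ of the users is worth $\log(1/p)$ nats. A single batch of $K$ queries must collect $\log m$ nats from the $K$ largest groups. An adaptive attacker needs only $\log(m/K)$ nats from them, since it can check the remaining suspects individually. The main task is to show that no use of the scan does better. Our contributions, all for a uniform victim and fixed $\lambda$, are as follows:

- For noiseless responses and a general class of sparse size sequences, we prove achievability and converse bounds whose thresholds differ by $O(\log\log m)$ nats (Theorem 1).
- We deduce the limiting success probability in the Zipf window (Theorem 2) and for $1<\alpha<2$ (Theorem 3). The formulas cover outdated scans if current group sizes are known. For $\alpha<2$, finite budgets are treated outside a discrete set of parameters.
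- For a fresh scan and error probabilities above the smallest achievable one, we find the optimal expected number of queries, with or without independent response noise. It is $\Theta(m^{2-\alpha})$ for $1<\alpha<2$. In the window it is $m^{x+o(1)}$ with an explicit $x$, and A-ITS has a strictly larger exponent (Corollary 1).

For arbitrary data sets, Gulyás, Acs and Castelluccia [7] give greedy algorithms for choosing one batch, and Li, Liang and Mussmann [8] bound the approximation ratio of greedy decision trees. Those guarantees are relative to an optimum that they do not evaluate. The uniqueness of sparse records has been measured in [9], [10].

Several ingredients below are borrowed. Weighting attributes by rarity goes back at least to [9], and screening followed by verification to [11] (see also [12]). The converse combines a change of measure as in [13] with the description-length argument of learning theory [14], [15].

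*Notation:* Logarithms are natural, $\ell\triangleq\log m$, $[n]\triangleq\{1,\dots,n\}$ and $z_+\triangleq\max(z,0)$. Limits are taken as $m\to\infty$. We write $\zeta$ for the Riemann zeta function and $I_j$ for the modified Bessel function. The number of points of a unit-rate Poisson process in $[0,t]$ is $\Pi(t)$.

## II. Graph Generation and Group Sizes

### A. The Popularity-Based Model

Fix $\mu\in\mathbb N$ and $\beta>0$. There are $n$ groups and $m=\beta n$ users. Let $\Delta\triangleq\mu n$ and $\lambda\triangleq\mu/\beta$.

**Initiation:** The graph is empty. The groups receive independent popularities $\tau_j$ with $P(\tau_j=k)\propto k^{-\alpha}$ for $k\in[m]$.

**Step $t$:** Group $j$ is selected with probability proportional to $\tau_j+N_j(t-1)$, where $N_j(t-1)$ counts its earlier selections. A uniformly chosen non-member joins it. If the group is full, no edge is added but the selection still counts, as in [5, Remark 1].

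The attacker scans the graph at step $\Delta$ and attacks at step $g\Delta$. Here $g=g_m\in\mathbb N$ and $\log g/\ell\to\sigma\in[0,\infty)$. A *fresh scan* means $g=1$, which is the setting of [1].

Let $d_j$ and $d'_j$ be the scanned and current sizes of group $j$, and relabel the groups so that $d_1\ge\dots\ge d_n$. Put
$$p_j\triangleq d_j/m,\qquad p'_j\triangleq d'_j/m,\qquad \Lambda_K\triangleq\sum_{j\le K}p_j .$$

**Definition 1 (Regimes).** The *heavy regime* has a fixed $\alpha\in(1,2)$. In it we set $\theta\triangleq2-\alpha$ and
$$\Lambda(y)\triangleq\lambda\Big[1-\big(1+\beta(\alpha-1)\zeta(\alpha)y\big)^{-\theta/(\alpha-1)}\Big],\qquad y>0 .$$
The *Zipf window* has $\alpha=2+a/\ell$ for a fixed $a\in\mathbb R$. In it, $\nu_a$ is the measure on $[0,1]$ with total mass $\lambda$ and density proportional to $e^{au}$.

### B. Group Sizes

**Definition 2 (Admissible Sizes).** Group $j$ is *regular* if $\frac12\min(gp_j,1)\le p'_j\le2gp_j$. A sequence of size profiles with $n=O(m)$ is *admissible* if $\sum_jp_j\le\lambda$ and
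$$p_1\to0,\qquad \frac1m\sum_j\sqrt{d_j}\to0,\qquad \sum_{j\text{ not regular}}p_j\to0 .$$

The middle condition says that most memberships belong to groups whose size tends to infinity.

**Proposition 1 (Size Profile).** In both regimes the sizes are admissible, with the limits holding in probability. The following also hold in probability.

(a) In the Zipf window, $\sum_jp_j\delta_{\log(1/p_j)/\ell}\to\nu_a$ weakly. If $\log K/\ell\to x\in(0,1)$, then $\Lambda_K\to\nu_a([0,x])$.

(b) In the heavy regime, $\sum_jp_j\delta_{m^\theta p_j}$ converges weakly to $\lambda$ times the law of $\mu\theta\zeta(\alpha)V$, where $V^\theta$ is uniform on $(0,1)$. If $K\sim ym^\theta$, then $\Lambda_K\to\Lambda(y)$.

*Proof.* See Appendix A.

## III. Attack Strategy and Fundamental Performance Limits

### A. Attack Scenario

**Scanned Graph:** The attacker knows the scanned matrix $X\in\{0,1\}^{m\times n}$, whose row $X_i$ is the fingerprint of user $i$. It also knows the current sizes $d'_j$, but not the current member lists.

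**Victim:** The index $M$ is uniform on $[m]$ and independent of the graph.

**Query Responses:** A query about group $j$ returns the indicator $Y_j$ that the victim currently belongs to it. Noise is added only in Corollary 1.

**Definition 3 (Success Probabilities).** $P^*(K)$ is the largest probability of naming $M$ with at most $K$ adaptive queries. $P^\circ(K)$ is the largest probability when the $K$ queries form one batch, which may depend on the scan and the sizes.

Thus $P^*(n)$ corresponds to an unlimited budget. A-ITS stopped after $K$ queries succeeds with probability at most $P^\circ(K)$.

### B. Two-Batch Information Threshold Strategy

For a fingerprint $r$ and a set $J\subseteq[n]$, define the information value
$$W_J(r)\triangleq\sum_{j\in J:\ r_j=1}w_j,\qquad w_j\triangleq\log(1/p'_j).$$
User $i$ is *consistent on $J$* if $Y_j=1$ for every $j\in J$ with $X_{i,j}=1$. Let $b\triangleq3\log\ell$ and $K_1\triangleq K-\lfloor K/\ell\rfloor$.

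**First batch:** Query $[K_1]$. Shortlist every user $i$ who has at most $\ell$ scanned groups, is consistent on $[K_1]$, and has $W_{[K_1]}(X_i)\ge\log(m/K)+b$.

**Second batch:** Query all scanned groups of the shortlisted users, giving up if this exceeds the budget. Name a shortlisted user $i$ who is consistent on $[n]$ and has $W_{[n]}(X_i)\ge\log m+b$.

Given the sizes, each group orders the users uniformly at random, independently of the other groups. The first $d_j$ users are its scanned members and the first $d'_j$ are its current members. The next theorem concerns this conditional model. Let $R$ have independent entries $R_j\sim\mathrm{Bernoulli}(p_j)$, and put
$$\Phi_K(s)\triangleq P\Big(W_{[K]}(R)\ge\log\tfrac mK+s,\ \ W_{[n]}(R)\ge\log m+s\Big),$$
$$\Psi_K(s)\triangleq P\big(W_{[K]}(R)\ge\log m+s\big).$$

**Theorem 1 (Optimal Attacks for Given Sizes).** For deterministic admissible sizes and $\ell^3\le K\le\min(n,m/\ell^2)$,
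$$\Phi_K(b)-o(1)\le P^*(K)\le\Phi_K(-b)+o(1),\tag{1}$$
$$\Psi_K(b)-o(1)\le P^\circ(K)\le\Psi_K(-b)+o(1),\tag{2}$$
$$\Psi_n(b)-o(1)\le P^*(n)\le\Psi_n(-b)+o(1).\tag{3}$$
The two-batch strategy attains the lower bound in (1). Querying the $K$ largest groups attains the lower bound in (2).

*Proof.* See Appendix B.

### C. Limits in the Popularity-Based Model

**Theorem 2 (Zipf Window).** Let $(U_i)$ be a Poisson process on $[0,1]$ with intensity $\nu_a$, and let $S(x)\triangleq\sum_{U_i\le x}(U_i-\sigma)_+$. If $\log K/\log m\to x\in(0,1)$, then
$$P^*(K)\to F(x)\triangleq P\big(S(x)>1-x,\ S(1)>1\big),$$
$$P^\circ(K)\to F^\circ(x)\triangleq P\big(S(x)>1\big),\qquad P^*(n)\to P\big(S(1)>1\big).$$
For $a=\sigma=0$, these limits are explicit:
$$F^\circ(x)=1-G_x(1),\qquad F(x)=F^\circ(x)+\big(1-e^{-\lambda(1-x)}\big)\big(G_x(1)-G_x(1-x)\big),$$
$$P^*(n)\to1-e^{-\lambda}I_0(2\sqrt\lambda),$$
where, with $z_j\triangleq\lambda(s-jx)$,
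$$G_x(s)\triangleq e^{-\lambda x}\sum_{0\le j\le s/x}\frac{(-1)^j}{j!}\,z_j^{j/2}I_j(2\sqrt{z_j}).$$

**Theorem 3 (Heavy Regime).** Let $1<\alpha<2$.

(a) If $\sigma\ge\theta$, then $P^*(n)\to0$.

(b) Suppose that $\sigma<\theta$ and that neither $\frac{1-\theta}{\theta-\sigma}$ nor $\frac1{\theta-\sigma}$ is an integer. Let $h$ and $k$ be their respective ceilings. If $K\sim ym^\theta$ with $y>0$, then
$$P^*(K)\to P\big(\Pi(\Lambda(y))\ge h,\ \Pi(\lambda)\ge k\big),$$
$$P^\circ(K)\to P\big(\Pi(\Lambda(y))\ge k\big),\qquad P^*(n)\to P\big(\Pi(\lambda)\ge k\big).$$

(c) If the scan is fresh and $\theta=1/k$ for an integer $k$, then
$$P^*(n)\to P(\Pi(\lambda)>k)+P(\Pi(\lambda)=k)\,\mathbb E\Big[\frac{1-e^{-\Xi}}{\Xi}\Big].$$
Here $\Xi\triangleq e^{-\lambda}(\mu\theta\zeta(\alpha))^ke^{-k\Gamma}$, and $\Gamma$ is a sum of $k$ independent unit exponentials.

*Proof of Theorems 2 and 3.* See Appendix C.

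For a fresh scan $h=k-1$, so adaptivity saves exactly one membership. The saving $k-h$ grows without bound as $\sigma\uparrow\theta$, the point at which the scan becomes useless. In the Zipf window, the scan remains useful for every $\sigma<1$.

The following elementary bounds are included for comparison.

**Proposition 2 (Finite Mean Popularity).** For fixed $\alpha>2$ and a fresh scan, $\liminf P^*(n)\ge1-(1+\lambda)e^{-\lambda}$, and $P^*(K)\to0$ whenever $K=o(m)$.

*Proof.* See Appendix D.

As in [1], let $Q^*_\epsilon$ be the least expected number of queries among attacks with error probability at most $\epsilon$. Let $Q^\circ_\epsilon$ be the same minimum over attacks whose query order does not depend on the responses, such as A-ITS. Their stopping rule is unrestricted.

**Corollary 1 (Expected Number of Queries).** Consider either regime with a fresh scan, and let $P_\infty\triangleq\lim P^*(n)$. Queries may be repeated. Each response passes independently through a fixed, known binary channel with distinct rows, which may be noiseless.

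If $\epsilon<1-P_\infty$, no attack has error probability at most $\epsilon$ for large $m$. If $1-P_\infty<\epsilon<1$, the following hold.

(a) In the heavy regime, $Q^*_\epsilon=\Theta(m^{2-\alpha})$.

(b) In the Zipf window, $Q^*_\epsilon=m^{x_\epsilon+o(1)}$ and $Q^\circ_\epsilon\ge m^{x^\circ_\epsilon-o(1)}$. The exponents are the unique solutions of $F(x_\epsilon)=F^\circ(x^\circ_\epsilon)=1-\epsilon$, and $0<x_\epsilon<x^\circ_\epsilon<1$.

*Proof.* See Appendix E.

## IV. Numerical Evaluation

The table gives the limiting unlimited-budget success probability for $\lambda=10$ and a fresh scan.

| $\alpha$ | $(1,1.5)$ | $1.85$ | $1.92$ | $1.94$ | $2$ | $>2$ |
|---|---|---|---|---|---|---|
| Success probability | $0.9995$ | $0.870$ | $0.208$ | $0.027$ | $0.996$ | $\ge0.9995$ |

Just below $\alpha=2$, almost all edges fall in groups so large that an ordinary number of memberships cannot single anyone out. This effect depends on the truncation at $m$ and the fixed edge budget in the model of [1].

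At $\alpha=2$ with $\sqrt m$ queries, the best single batch succeeds with limiting probability $0.616$, whereas two batches reach $0.883$. These numbers evaluate the limits and are not simulations. Near $\alpha=2$, convergence should be expected to be slow.

## V. Conclusion

Privacy in the popularity-based model is not monotone in the power-law exponent. For every fixed $\lambda$, the limiting fraction of identifiable users tends to zero as $\alpha\uparrow2$, yet it is positive at $\alpha=2$. Querying the largest groups is the right first stage, but at the Zipf exponent, omitting the second stage costs a power of $m$. Non-uniform victims and the leading constant of $Q^*_\epsilon$ are not treated here.

## Appendix A: Proof of Proposition 1

Keep the original labels of the groups. Let $\tau$ be a copy of $\tau_j$, and let $\tau^*$ be its size-biased version, so that $P(\tau^*=k)=kP(\tau=k)/\mathbb E\tau$. Comparing sums with integrals gives the following.

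- In the heavy regime, $\mathbb E\tau\sim m^\theta/(\theta\zeta(\alpha))$, and $\tau^*/m$ converges in law to $V$.
- In the window, $\mathbb E\tau=\Theta(\ell)$, and $1-\log\tau^*/\ell$ converges in law to $\nu_a/\lambda$.

In both cases $\tau$ is tight and $\mathbb E\tau\to\infty$.

Put $\Upsilon\triangleq\sum_j\tau_j$, $\bar p_j\triangleq\lambda\tau_j/\Upsilon$ and $\bar d_j\triangleq m\bar p_j$. For any $A\subseteq[m]$, the variance of $\sum_j\tau_j\mathbb 1\{\tau_j\in A\}$ is at most $nm\,\mathbb E\tau=o((n\mathbb E\tau)^2)$. Hence, in probability,
$$\frac{\Upsilon}{n\mathbb E\tau}\to1,\qquad\sum_{j:\,\tau_j\in A}\bar p_j-\lambda P(\tau^*\in A)\to0.\tag{4}$$

For every $L$, Cauchy–Schwarz gives $\mathbb E\sqrt\tau\le\sqrt L+(P(\tau>L)\,\mathbb E\tau)^{1/2}$. By tightness, $\mathbb E\sqrt\tau=o(\sqrt{\mathbb E\tau})$. Therefore
$$\sum_j\sqrt{\bar d_j}=\sqrt{\Delta/\Upsilon}\,\sum_j\sqrt{\tau_j}=o_P(m).$$

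Given the popularities, $N_j(t)$ is the count of one color in a Pólya urn. With $\pi_j=\tau_j/\Upsilon$, it has mean $t\pi_j$ and variance $t\pi_j(1-\pi_j)(\Upsilon+t)/(\Upsilon+1)$. Since $\Upsilon\ge n$, for every $g\ge1$ the conditional moments satisfy
$$\mathbb E\big[N_j(g\Delta)/g\big]=\bar d_j,\qquad\operatorname{Var}\big(N_j(g\Delta)/g\big)\le(1+\mu)\bar d_j.\tag{5}$$
By Jensen's and Markov's inequalities,
$$\sum_j\Big(|N_j(\Delta)-\bar d_j|+|N_j(g\Delta)/g-\bar d_j|+\sqrt{N_j(\Delta)}\Big)=o_P(m).\tag{6}$$

We have $\max_j\bar d_j\le\Delta m/\Upsilon=o_P(m)$, so (6) gives $\max_jN_j(\Delta)=o_P(m)$. In particular, $d_j=N_j(\Delta)$ for all $j$ with high probability. Since $d'_j=\min(N_j(g\Delta),m)$, a group that is not regular has $|N_j(g\Delta)/g-d_j|\ge d_j/2$. Admissibility now follows from (6).

Equation (6) also gives $\sum_j|p_j-\bar p_j|\to0$ in probability. This has two consequences. First, $p_j/\bar p_j\to1$ outside a set of groups of vanishing total mass. Second, the sums of the $K$ largest terms of $(p_j)$ and of $(\bar p_j)$ differ by $o_P(1)$. So it suffices to prove (a) and (b) for $\bar p$.

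By (4), uniformly in $j$, we have $\log(1/\bar p_j)/\ell=1-\log\tau_j/\ell+o_P(1)$ in the window, and $m^\theta\bar p_j\sim\mu\theta\zeta(\alpha)\tau_j/m$ in the heavy regime. The weak limits follow from (4).

In the window, the number of groups with $\tau_j>m^{1-x}$ is binomial with mean $\Theta(m^x)$, and their mass tends to $\nu_a([0,x])$. In the heavy regime, for $v\in(0,1)$, the number with $\tau_j>vm$ is binomial with mean
$$(1+o(1))\,m^\theta\,\frac{v^{1-\alpha}-1}{\beta(\alpha-1)\zeta(\alpha)},$$
and their mass tends to $\lambda(1-v^\theta)$. These counts concentrate. Monotonicity and continuity in $x$ and $v$ give the limits of $\Lambda_K$. ∎

## Appendix B: Proof of Theorem 1

**Step 1: Achievability.** Condition on $M$, and let $i\ne M$. Given $X_i$, the victim currently belongs to each scanned group $j$ of user $i$ independently, with probability $(d'_j-1)/(m-1)\le p'_j$. Thus
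$$P(i\text{ is consistent on }J\mid X_i)\le e^{-W_J(X_i)}.\tag{7}$$

The expected number of wrong users on the shortlist is therefore at most $K/\ell^3$. With probability at least $1-2/\ell$, there are at most $K/(2\ell^2)$ of them. The second batch then has size at most $K/(2\ell)+\ell\le\lfloor K/\ell\rfloor$ for large $m$. By (7), some wrong user passes the final test with probability at most $e^{-b}$.

The victim is always consistent, and $X_M$ has the law of $R$. She has more than $\ell$ scanned groups with probability at most $\lambda/\ell$. Since $(p_j)$ is non-increasing, she has a scanned group in $[K]\setminus[K_1]$ with probability at most $\lambda/\ell$. This proves the lower bound in (1).

For (2), query $[K]$ and name a consistent user with $W_{[K]}(X_i)\ge\log m+b$. The bound (7) gives the claim. The same rule with $K=n$ gives the lower bound in (3).

**Step 2: Reduction to independent rows.** Given $X$ and $M$, the responses have the law of $Y_j=X_{M,j}\vee Z_j$, where the $Z_j$ are independent Bernoulli variables with means $(p'_j-p_j)/(1-p_j)$.

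Given $X$, an optimal attack can be taken to be a deterministic decision tree $T$ without repeated queries. Each leaf consists of a queried set $J$ and responses $y\in\{0,1\}^J$, and is labeled by a user. A victim with row $r$ reaches it with probability $P(y|r)\triangleq\prod_{j\in J}P(y_j|r_j)$. The success probability is
$$s(T,X)=\frac1m\sum_{i}\ \sum_{(J,y)\text{ labeled }i}P(y|X_i).$$
Changing one row changes $s(T,X)$ by at most $1/m$, for every $T$.

Add or remove uniformly chosen members so that each column $j$ has an independent $\mathrm{Binomial}(m,p_j)$ size. The rows are then independent copies of $R$. The expected number of changed rows is at most $\sum_j\sqrt{d_j}=o(m)$. So for any fixed class of trees, $\mathbb E\max_Ts(T,X)$ changes by $o(1)$. From now on, assume the rows are independent.

**Step 3: Replacing the victim by an outsider.** Let $\bar P(y)\triangleq\mathbb E\,P(y|R)$. This is a product law with means $p'_j$, and it sums to one over the leaves of any tree. Leaves with $\bar P(y)=0$ can be ignored. Put $L_{J,y}(r)\triangleq P(y|r)/\bar P(y)$.

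A coordinate with $r_j=1$ contributes a factor at most $1/p'_j$ to $L_{J,y}(r)$. A coordinate with $r_j=0$ contributes at most $1/(1-p_j)\le e^{2p_j}$, once $p_1\le1/2$. Hence
$$L_{J,y}(r)\le e^{2\lambda+W_J(r)}.\tag{8}$$

Let $b'\triangleq2\log\ell$, and let $J$ be the set queried on the run of $T$. Each leaf has one label, so (8) gives
$$P\big(\text{success},\ W_J(X_M)<\log m-b'\mid X\big)\le\frac1m\sum_{\text{leaves}}\bar P(y)\,e^{2\lambda}me^{-b'}=\frac{e^{2\lambda}}{\ell^2}.\tag{9}$$
Since $W_J\le W_{[n]}$, this proves the upper bound in (3).

Define the events
$$\mathcal A\triangleq\{W_J<\log(m/K)-b'\},\qquad\mathcal B\triangleq\{W_{[n]}\ge\log m-b'\}.$$
If $W_J\ge\log m-b'$, then $\mathcal B$ occurs and $\mathcal A$ does not. So (9) gives
$$s(T,X)\le P(\mathcal B\mid X)-P(\mathcal A\cap\mathcal B\mid X)+o(1).\tag{10}$$

For each fixed pair $(J,y)$, let $f_{J,y}(r)$ be $L_{J,y}(r)$ times the indicator that $r$ satisfies $\mathcal A\cap\mathcal B$. By (8), $0\le f_{J,y}\le f_{\max}\triangleq e^{2\lambda}m/(K\ell^2)$. Also $\mathbb Ef_{J,y}(R)\le1$, so $\mathbb Ef_{J,y}(R)^2\le f_{\max}$.

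The Chernoff bound, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives the standard lower-tail estimate [16]. For $\eta\triangleq\ell^{-1/4}$ it reads
$$P\Big(\frac1m\sum_if_{J,y}(X_i)<\mathbb Ef_{J,y}(R)-\eta\Big)\le e^{-m\eta^2/(2f_{\max})}=\exp\big(-\tfrac12e^{-2\lambda}K\ell^{3/2}\big).$$
There are at most $(2n+1)^K=e^{O(K\ell)}$ pairs with $|J|\le K$. So with high probability, none of them deviates in this way.

On that event, every tree of depth at most $K$, including one chosen after seeing $X$, satisfies
$$P(\mathcal A\cap\mathcal B\mid X)=\sum_{\text{leaves}}\bar P(y)\,\frac1m\sum_if_{J,y}(X_i)\ \ge\ \tilde P_T(\mathcal A\cap\mathcal B)-\eta .$$
Here $\tilde P_T$ is the law obtained by running $T$ on an *outsider*, whose row $R$ is independent of $X$. Moreover, $\mathbb E\,P(\mathcal B\mid X)=\tilde P_T(\mathcal B)$ for every $T$. Thus (10) yields
$$P^*(K)\le\max_T\tilde P_T\Big(W_J\ge\log\tfrac mK-b',\ W_{[n]}\ge\log m-b'\Big)+o(1).\tag{11}$$

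For one batch, apply Hoeffding's inequality with deviation $\eta$ to the fraction of rows with $W_J\ge\log m-b'$. The failure probability is at most $e^{-2m/\sqrt\ell}$, and there are $e^{O(m/\ell)}$ sets with $|J|\le K$. So (9) gives
$$P^\circ(K)\le\max_{|J|\le K}P\big(W_J(R)\ge\log m-b'\big)+o(1).\tag{12}$$

**Step 4: The largest groups are best against an outsider.** We claim that, uniformly over trees of depth at most $K$ and over real $s,s'$,
$$\tilde P_T(W_J\ge s,\ W_{[n]}\ge s')\le P\big(W_{[K]}\ge s-\log\ell,\ W_{[n]}\ge s'-\log\ell\big)+o(1).\tag{13}$$
Since $b=b'+\log\ell$, this turns (11) and (12) into the upper bounds in (1) and (2).

Fix $0<\delta<\min(1,1/\lambda)$. Call a group *large* if $p_j>1/(\delta K)$, *small* if $p_j<\delta/K$, and *middle* otherwise. There are $k_0\le\lambda\delta K<K$ large groups, and they all lie in $[K]$. Every regular middle group has
$$|w_j-w^*|\le\log(2/\delta),\qquad w^*\triangleq(\log(K/g))_+ .$$

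Let $H_J$ count the middle groups $j\in J$ with $R_j=1$, and let $H\triangleq H_{[n]}$. We discard three events:

- $T$ queries a small group with $R_j=1$. This has probability at most $\delta$, since each newly queried bit is independent of the past.
- $R_j=1$ for a group that is not regular. This has probability $o(1)$.
- $H>1/\delta$. This has probability at most $\lambda\delta$.

Let $B_1$ be the contribution of the large groups to $W_{[n]}$, and let $B_2$ be that of all non-middle groups. Put $C\triangleq\delta^{-1}\log(2/\delta)$. Outside the discarded events,
$$W_J\le B_1+w^*H_J+C,\qquad W_{[K]}\ge B_1+w^*H_{[K]}-C,\qquad|W_{[n]}-B_2-w^*H|\le C.\tag{14}$$

Condition on $Z$ and on the non-middle bits of $R$. This fixes $B_1$ and $B_2$. We construct two copies of the middle bits from one unit-rate Poisson process. Give the middle groups consecutive intervals of lengths $\rho_j\triangleq-\log(1-p_j)\le2p_j$, starting at $0$, and set $R_j=1$ if the interval of $j$ contains a point.

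In the first copy, the intervals are assigned in the order in which $T$ queries the groups, followed by the unqueried groups. In the second copy, they are assigned in index order. By independence of increments, both copies have the correct law.

Let $t_1$, $t_2$ and $t_3$ be the sums of $\rho_j$ over the middle groups with $j\le K$, with $j\le K+k_0$, and with any index, respectively. Then $t_2$ is the largest total length of at most $K$ middle groups. So the first copy satisfies
$$H_J\le\Pi(t_2),\qquad H\le\Pi(t_3).$$
In the second copy, some interval contains two points with probability at most $\sum\rho_j^2/2\le2\lambda/(\delta K)=o(1)$. Otherwise,
$$H_{[K]}=\Pi(t_1),\qquad H=\Pi(t_3).$$

Finally, $t_2-t_1\le2k_0p_K\le2\lambda^2\delta$. So with probability $1-O(\delta)-o(1)$, the pair $(H_J,H)$ in the first copy is at most the pair $(H_{[K]},H)$ in the second, coordinatewise.

With (14), this proves (13) with $2C$ in place of $\log\ell$ and an additional error $O(\delta)$. For large $m$ we have $2C\le\log\ell$. Letting $m\to\infty$ and then $\delta\to0$ completes the proof. ∎

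## Appendix C: Proof of Theorems 2 and 3

Condition on the sizes, which the attacker knows. By passing to subsequences, we may assume that the limits in Proposition 1 hold almost surely. We apply Theorem 1 conditionally and then use bounded convergence.

Since $\sum_jp_j^2\le\lambda p_1\to0$, the set $\{j:R_j=1\}$ is within $o(1)$ in total variation of a Poisson process with intensities $p_j$. Put $u_j\triangleq\log(1/p_j)/\ell$. Uniformly over regular groups with $p_j>0$,
$$w_j/\ell=(u_j-\sigma)_++o(1).$$
The other groups have vanishing mass. Also, $[K]$ is an initial segment in the order of the $u_j$, and it has mass $\Lambda_K$.

**Zipf window.** Proposition 1(a) gives $(W_{[K]},W_{[n]})/\ell\to(S(x),S(1))$ in law. Neither limit has an atom away from zero. Since $b/\ell\to0$ and $\log(m/K)/\ell\to1-x$, the upper and lower bounds in (1)–(3) have the stated limits.

Now let $a=\sigma=0$. Conditioning on the number of points in $[0,x]$ and using inclusion–exclusion,
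$$P(S(x)\le s)=e^{-\lambda x}\sum_{k\ge0}\frac{\lambda^k}{(k!)^2}\sum_{j=0}^k(-1)^j\binom kj(s-jx)_+^k .$$
Substitute $k=i+j$ and use $\sum_iz^{i+j}/(i!\,(i+j)!)=z^{j/2}I_j(2\sqrt z)$. This gives $G_x(s)$. In particular, $G_1(1)=e^{-\lambda}I_0(2\sqrt\lambda)$.

When $1-x<S(x)\le1$, we have $S(1)>1$ exactly when $(x,1]$ contains a point. That event is independent of $S(x)$ and has probability $1-e^{-\lambda(1-x)}$. The formula for $F$ follows.

**Heavy regime.** Proposition 1(b) gives
$$(W_{[K]},W_{[n]})/\ell\to(\theta-\sigma)_+\,\big(\Pi(\Lambda(y)),\ \Pi(\lambda)\big)$$
in law. The normalized thresholds in Theorem 1 tend to $1-\theta$ and $1$. Under the hypotheses of (a) or (b), neither is an atom of the limit. This proves (a) and (b).

For (c), the best unrestricted tree succeeds with probability equal to the number of distinct rows divided by $m$. By Step 2 of Appendix B, we may take the rows to be independent. Put $\varpi\triangleq\prod_jp_j^{R_j}(1-p_j)^{1-R_j}$. Summing over possible rows,
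$$P^*(n)=\mathbb E\,\frac{1-(1-\varpi)^m}{m\varpi}+o(1).$$

The zero entries of $R$ contribute a factor tending to $e^{-\lambda}$ to $\varpi$. By Proposition 1(b), the nonzero entries contribute asymptotically independent factors $m^{-1/k}\mu\theta\zeta(\alpha)V$, and $-\log V$ is exponential with mean $k$. Thus $m\varpi$ tends to $\infty$, to $\Xi$ in law, or to $0$, according as $R$ has fewer than, exactly, or more than $k$ ones. The integrand lies in $[0,1]$, so (c) follows. ∎

## Appendix D: Proof of Proposition 2

For any $\alpha$ and a fresh scan,
$$P^*(K)\le\mathbb E\Lambda_K+1/m.\tag{15}$$
Indeed, the groups on the all-negative branch of a tree cover at most $m\Lambda_K$ users, and all other users receive the same label.

Now fix $1<\gamma<\min(2,\alpha-1)$. Equation (5) holds for every $\alpha$, and $\bar d_j\le\mu\tau_j$. So the conditional second moment of $N_j(\Delta)$ is $O(\tau_j^2)$. By Jensen's inequality, $\mathbb E\,N_j(\Delta)^\gamma=O(\mathbb E\tau^\gamma)=O(1)$.

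The groups of size greater than $L$ therefore have expected mass $O(L^{1-\gamma})$. Hence $\mathbb E\Lambda_K\le KL/m+O(L^{1-\gamma})$ for every $L$, and (15) gives $P^*(K)\to0$ for $K=o(m)$.

The moment bound also gives $\max_jN_j(\Delta)=o_P(m)$. So the victim's number of groups converges in law to $\Pi(\lambda)$. With high probability, all her groups have size at most $m^{1/3}$. Given two such groups, another user belongs to both with probability at most $m\cdot m^{-4/3}$. Thus a victim with at least two groups is identified with high probability. ∎

## Appendix E: Proof of Corollary 1

**Converse.** An attacker with noiseless responses can simulate the noise. So no attack succeeds with probability above $P^*(n)$, which gives the first claim. An attack with error probability at most $\epsilon$ that uses $Q$ queries satisfies
$$\mathbb EQ\ge K\,P(Q>K)\ge K\big(1-\epsilon-P^*(K)\big).\tag{16}$$
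If its query order does not depend on the responses, $P^\circ$ can replace $P^*$.

**Removing the noise.** Let $c_r$ be the probability of response $1$ when the true bit is $r$, and assume without loss of generality that $c_1>c_0$. Simulate one noiseless query by repeating it and summing the responses minus $(c_0+c_1)/2$.

This walk has bounded steps, with positive drift for a member and negative drift for a non-member. By the exponential martingale bound, there is a $c>0$ such that it ever moves a distance $A$ against its drift with probability at most $e^{-cA}$.

Declare $0$ when the walk falls below $-A$, and declare $1$ when it exceeds $2\ell/c$. By Wald's identity, the expected duration is $O(A+1)$ for a non-member and $O(\ell)$ for a member. The victim has at most $\lambda$ groups in expectation.

So for fixed $A$, a noiseless attack with $K\le n$ queries can be simulated at expected cost $O(K+\ell)$. The additional error probability is at most $\lambda e^{-cA}+K/m^2$, which can be made arbitrarily small.

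**Heavy regime.** Take $K\sim ym^\theta$. For small $y$, (15), (16) and Proposition 1(b) give $Q^*_\epsilon=\Omega(m^\theta)$.

For the upper bound, query $[K]$, treat all other responses as zero, and apply the best unlimited-budget decoder. Its success probability is at least $P_\infty-(\lambda-\Lambda(y))-o(1)$. This exceeds $1-\epsilon$ by a fixed margin when $y$ is large. Removing the noise gives (a).

**Zipf window.** The functions $F$ and $F^\circ$ are non-decreasing. They are continuous on $(0,1)$, because $S$ is almost surely continuous at each fixed $x$ and $S(x)$ has no positive atoms. Both tend to $0$ as $x\downarrow0$ and to $P_\infty$ as $x\uparrow1$.

Both are strictly increasing. For $x<x'$, there is positive probability of having no point in $[0,x]$ and more than $1/x$ points in $(x,x')$. This event counts toward both functions at $x'$ and toward neither at $x$. Finally,
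$$F(x)-F^\circ(x)=P\big(1-x<S(x)\le1\big)\big(1-e^{-\nu_a((x,1])}\big)>0 .$$

So $x_\epsilon$ and $x^\circ_\epsilon$ exist, are unique, and satisfy $x_\epsilon<x^\circ_\epsilon$. Apply (16) and Theorem 2 with $K=\lfloor m^x\rfloor$, for $x$ just below either exponent, to obtain the lower bounds. For $x$ just above $x_\epsilon$, the two-batch strategy with the noise removed gives the upper bound. ∎
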